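\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\uN}{\boldsymbol{\underline{N}}}
\newcommand{\ulam}{\boldsymbol{\underline{\lambda}}}
\newcommand{\Ntil}{\widetilde{N}}
\newcommand{\Ttil}{\widetilde{T}}
\newcommand{\Ytil}{\widetilde{Y}}
\newcommand{\alphahat}{\widehat{\alpha}}
\newcommand{\betahat}{\widehat{\beta}}
\newcommand{\lamhat}{\widehat{\lambda}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\qhat}{\widehat{q}}
\newcommand{\rhat}{\widehat{r}}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\Gam}{\mathsf{Gam}}
\newcommand{\Nor}{\mathsf{N}}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}

\title{Quantile prediction in the Poisson-gamma recruitment model:\\
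one short proof for counts and waiting times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Mountain and Sherlock determined the behaviour of maximum-likelihood
quantile predictions in the Poisson-gamma model for clinical trial recruitment
when all centres open together, the parameters and census time are fixed, and the
number of centres grows. Their theorem has one part for the number recruited in a
fixed further time and another for the time needed to recruit a number
proportional to the number of centres. We give a single short proof of both.
Counts and waiting times, whether true or predicted, are all governed by one
comparison of two independent gamma variables, so no moments of the predictive
distributions need be computed. We also prove the consistency of the estimator,
which the original argument takes as given, and correct a misprint in the
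statement. The probabilities in the theorem are evaluated at the true recruitment
rates; we show that averaging over the rates gives a different limit, which we
identify.
\end{abstract}

\noindent\textbf{Keywords:} Clinical trial recruitment; Mixed Poisson process;
Plug-in prediction; Prediction interval; Quantile asymptotics.

\section{Introduction}
Part way through a clinical trial, its organisers usually want to know how many
more patients will be recruited by a given date, or how long it will take to reach
a given target. A useful answer comes with a prediction interval, and so it
matters whether the predicted quantiles are exceeded as often as they claim to be.

\citet{Senn} treats recruitment as a Poisson process. \citet{AF} give each centre
its own gamma-distributed rate, which leads to a negative binomial prediction for
the count and a Pearson VI prediction for the waiting time. \citet{Urbas} allow
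the rates to vary over time, whilst \citet{Johnson} regards them as fixed and
constructs intervals from pivotal quantities.

\citet{MS}, henceforth MS, study the model of \citet{AF} with its two parameters
replaced by maximum likelihood estimates (MLEs). Their main result, Theorem~1,
assumes a common opening time and lets the number of centres grow. It shows that
the relative error of a predicted quantile vanishes, yet the true probability of
not exceeding that quantile has a random limit. \citet{Tian} find the same
phenomenon for binomial counts of future failures, given an asymptotically normal
estimator, and \citet{Ratti} extend their bootstrap remedy to event counts in
trials. Neither result covers the predictions considered here, and we know of no
proof of the theorem of MS other than their own.

That proof treats counts and times separately. It computes the means and variances
of the negative binomial and Pearson VI distributions, finds their limits, and
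establishes a normal approximation for each of the two true and two predictive
distributions, the last by the delta method. Consistency of the MLEs is taken as
known.

We replace these calculations with one observation. Having at least $n$ recruits
by a given time is the same event as the $n$th recruit arriving by that time, and
when the rate is gamma distributed this event is a \emph{linear} inequality
between two independent gamma variables. One limit for the probability of this
inequality supplies all of the normal approximations, and both parts of the
theorem are then read off from the same quantile expansion.

The ingredients have precedents. Passing between counts and arrival times is the
classical route to the central limit theorem (CLT) for renewal counts
\citep[Section~XI.5]{Feller}. From MS we retain the likelihood equation (their
Lemma~1, rederived below) and the plan of comparing standardised quantiles; they
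also write the predicted time as a ratio of gamma variables. Our consistency proof
uses a Hellinger inequality of the kind in \citet{vdG}.

Section~\ref{sec.setup} sets up the model. Section~\ref{sec.theory} contains the
key lemma and the theorem, which is proved in Appendix~\ref{app.main}, and
Section~\ref{sec.discuss} is a brief discussion. References to statements in MS
are to the arXiv version.

\subsection{Notations}
There are $C$ centres, with rates $\ulam=(\lambda_1,\dots,\lambda_C)$ and counts
$\uN=(N_1,\dots,N_C)$ at the census time $t$. The totals are
$\lambda=\sum_c\lambda_c$ and $N=\sum_cN_c$; dependence on $C$ is suppressed.
Objective One (O1) is to predict the number $N^+$ recruited in a further time
$t^+$. Objective Two (O2) is to predict the further time $T^+$ needed for $n^+$
more recruits.

The gamma distribution with shape $\alpha$ and rate $\beta$ is
$\Gam(\alpha,\beta)$. We write $\Rightarrow$ for convergence in distribution,
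$\Phi$ for the distribution function of $Z\sim\Nor(0,1)$, and $z_p=\Phi^{-1}(p)$.
The $p$th quantile of a distribution function $F$ is $\inf\{y:F(y)\ge p\}$.

Independently of the trial, let $\Pi$ be a unit-rate Poisson process, with $n$th
arrival time $S_n\sim\Gam(n,1)$. Let $G_k\sim\Gam(k,k)$ be independent of $\Pi$,
and set $G_\infty=1$.

\section{Model and prediction set up}
\label{sec.setup}
\subsection{Model, data and likelihood}
Fix $\alpha,\beta,t>0$. The rates $\lambda_1,\lambda_2,\dots$ are independent
$\Gam(\alpha,\beta)$ variables. Given the rates, the centres recruit according to
independent Poisson processes, all started at time $0$. Scenario $C$ uses the
first $C$ centres. Nesting the scenarios in this way changes the distribution of
none of them, and lets us speak of almost sure convergence.

Under a parameter value $\theta=(\alpha',\beta')\in(0,\infty)^2$ the counts are
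independent, with mass function
\[
f_\theta(j)=\frac{\Gamma(\alpha'+j)}{\Gamma(\alpha')\,j!}
\left(\frac{\beta'}{\beta'+t}\right)^{\alpha'}\left(\frac{t}{\beta'+t}\right)^{j},
\qquad j=0,1,\dots.
\]
The MLE $(\alphahat,\betahat)$ maximises $\ell(\theta)=\sum_c\log f_\theta(N_c)$.
Setting the derivative in $\beta'$ to zero gives
$C\alphahat/\betahat=(C\alphahat+N)/(\betahat+t)$, so both sides equal $N/t$.
Thus, with $k:=C\alphahat+N$ and $\lamhat:=N/t$,
\begin{equation}
\label{eqn.score}
\frac{k}{\betahat+t}=\lamhat.
\end{equation}
If there is no maximiser the predictions may be defined arbitrarily;
Lemma~\ref{lem.mle} shows that this does not affect the limits.

\subsection{Prediction}
Given the rates and the data, future recruitment is a Poisson process of rate
$\lambda$, so
\begin{equation}
\label{eqn.true}
N^+\stackrel{D}{=}\Pi(\lambda t^+)
\qquad\mbox{and}\qquad
T^+\stackrel{D}{=}S_{n^+}/\lambda.
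\end{equation}
The $p$th quantiles of these distributions are $q_p$ and $r_p$.

For prediction, $\lambda$ is given its posterior distribution under the fitted
parameters, $\Gam(k,\betahat+t)$. By \eqref{eqn.score} this is the distribution of
$\lamhat G_k$. Given the data, the predictive variables are therefore
\begin{equation}
\label{eqn.pred}
\Ntil^+\stackrel{D}{=}\Pi(\lamhat t^+G_k)
\qquad\mbox{and}\qquad
\Ttil^+\stackrel{D}{=}S_{n^+}/(\lamhat G_k),
\end{equation}
with $p$th quantiles $\qhat_p$ and $\rhat_p$. These are the negative binomial and
Pearson VI distributions in equations (3) and (5) of MS. (In the numerator of
their (5), $\betahat+t$ is needed in place of $\betahat$ for the density to
integrate to one.)

\section{Asymptotic analysis}
\label{sec.theory}
Our first lemma is the standard fact about the MLE that MS assume. A direct proof
is included in Appendix~\ref{app.mle}.

\begin{lemma}
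\label{lem.mle}
Almost surely, $\ell$ has a maximiser for all large $C$, and any choice of
maximisers converges to $(\alpha,\beta)$.
\end{lemma}

The second lemma covers all four distributions in \eqref{eqn.true} and
\eqref{eqn.pred}. It uses only the CLT for the gamma distribution:
$\sqrt{k}(G_k-1)\Rightarrow\Nor(0,1)$ as $k\to\infty$, and likewise
$(S_n-n)/\sqrt n\Rightarrow\Nor(0,1)$.

\begin{lemma}
\label{lem.key}
Let $\kappa\in[0,\infty)$. Along deterministic sequences of reals $x$, integers
$n$ and shapes $k\in(0,\infty]$,
\begin{align*}
\frac{\Pi(xG_k)-x}{\sqrt{x}}&\Rightarrow\Nor(0,1+\kappa)
&&\mbox{if $x\to\infty$ and $x/k\to\kappa$},\\
\frac{S_n/G_k-n}{\sqrt{n}}&\Rightarrow\Nor(0,1+\kappa)
&&\mbox{if $n\to\infty$ and $n/k\to\kappa$}.
\end{align*}
\end{lemma}

\begin{proof}
Fix $u\in\mathbb{R}$. For the first claim put $n=\lceil x-u\sqrt{x}\rceil$, and
for the second put $x=n+u\sqrt{n}$. In either case $(x-n)/\sqrt{n}\to u$, and
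\[
\Prob{\Pi(xG_k)\ge n}=\Prob{S_n/G_k\le x}
=\Prob{\frac{S_n-n}{\sqrt n}-\frac{x(G_k-1)}{\sqrt n}\le\frac{x-n}{\sqrt n}}.
\]
The two random terms on the right are independent. By the gamma CLT they tend to
$\Nor(0,1)$ and, since $x^2/(nk)\to\kappa$, to $\Nor(0,\kappa)$. The probability
therefore tends to $\Phi(u/\sqrt{1+\kappa})$. As $u$ is arbitrary, the left-hand
expression gives the first claim and the middle expression gives the second.
\end{proof}

The following is Theorem~1 of MS.

\begin{theorem}
\label{thm.main}
In the model of Section~\ref{sec.setup}, fix $p\in(0,1)$ and let $C\to\infty$.
\begin{enumerate}
\item For fixed $t^+>0$, put $\rho=\dfrac{t^+}{t}$ and
$\sigma=\sqrt{1+\dfrac{t^+/\beta}{1+t/\beta}}$. Then
\[
\Prob{N^+\le\qhat_p\mid\uN,\ulam}\Rightarrow\Phi(\sqrt{\rho}\,Z+\sigma z_p),
\]
\[
\frac{\qhat_p}{q_p}-1=\mathcal{O}_{\mathbb P}(C^{-1/2})
\qquad\mbox{and}\qquad
\frac{\qhat_{1-p/2}-\qhat_{p/2}}{q_{1-p/2}-q_{p/2}}\to\sigma
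\quad\mbox{almost surely}.
\]
\item If $n^+/C\to a\in(0,\infty)$, put $\rho=\dfrac{a\beta}{\alpha t}$ and
$\sigma=\sqrt{1+\dfrac{a/\alpha}{1+t/\beta}}$. Then
\[
\Prob{T^+\le\rhat_p\mid\uN,\ulam}\Rightarrow\Phi(\sqrt{\rho}\,Z+\sigma z_p),
\]
\[
\frac{\rhat_p}{r_p}-1=\mathcal{O}_{\mathbb P}(C^{-1/2})
\qquad\mbox{and}\qquad
\frac{\rhat_{1-p/2}-\rhat_{p/2}}{r_{1-p/2}-r_{p/2}}\to\sigma
\quad\mbox{almost surely}.
\]
\end{enumerate}
These conclusions hold under repeated sampling of the rates and the data, and also
under repeated sampling of the data alone for almost every fixed sequence of
rates.
\end{theorem}

The proof is in Appendix~\ref{app.main}. In both parts $\rho$ is the limiting
ratio of future to past recruitment, and $\sigma^2=1+\rho t/(\beta+t)$.

Besides specifying the modes of convergence, our statement differs from the
printed one in two ways. First, the last display of Part~2 in MS has $\alpha/a$ in
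place of $a/\alpha$. This is a misprint, as their own variance calculation gives
$a/\alpha$.

Secondly, MS display only $\uN$ in the conditioning. Their probability is
nevertheless the one at the true rates: their introduction takes $N^+$ to be
Poisson with mean $\lambda t^+$, their proof conditions on $\lambda$, and their
simulations evaluate the probability using the simulated rates. We show $\ulam$
explicitly because, contrary to a remark in their proof, it cannot be integrated
out without changing the limit. For completeness, Appendix~\ref{app.avg} settles
that reading too.

\begin{proposition}
\label{prop.avg}
Under the assumptions of the corresponding part of Theorem~\ref{thm.main}, with
the rates random, $\Prob{N^+\le\qhat_p\mid\uN}$ and $\Prob{T^+\le\rhat_p\mid\uN}$
each converge in distribution to
\[
\Phi\left(\frac{1}{\sigma}\sqrt{\frac{\rho\beta}{\beta+t}}\;Z+z_p\right).
\]
\end{proposition}

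The coefficient of $Z$ here is strictly less than $\sqrt\rho$, so the two limits
differ. Both have mean $\Phi(\sigma z_p/\sqrt{1+\rho})$. The adjusted prediction
intervals of MS depend only on this mean, and so are unaffected.

\section{Discussion}
\label{sec.discuss}
The proof separates two effects. Centring the prediction on $N/t$ rather than
$\lambda$ shifts every quantile by the same random amount, to first order, which
produces the term $\sqrt\rho\,Z$. The gamma factor $G_k$ widens the prediction,
which produces $\sigma$. The shift cancels from the width of an interval but not
from its coverage. Counts and waiting times differ only in the sign of the shift
and the value of $\rho$.

Like the theorem of MS, the argument requires a common opening time. Otherwise the
posterior for $\lambda$ is in general not gamma and \eqref{eqn.score} is not
available. We make no claim about the approximation that MS propose for that case.

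\appendix
\section*{Appendices}
We use two textbook facts: if a sequence of distributions converges to a
non-degenerate normal distribution, then the distribution functions converge
uniformly, and the $p$th quantiles converge for every $p\in(0,1)$
\citep[Lemmas~2.11 and~21.2]{vdV}.

\section{Proof of Theorem \ref{thm.main}}
\label{app.main}
We prove the two parts together. Let $Y$ and $\Ytil$ be the true and predictive
variables from \eqref{eqn.true} and \eqref{eqn.pred}, with quantiles $y_p$ and
$\yhat_p$. Define their centres $\mu$ and $\muhat$, and the expected number $m$ of
future recruits, as follows.
\[
\begin{array}{c|ccccc}
 & Y & \Ytil & \mu & \muhat & m\\ \hline
\rule{0pt}{2.8ex}\mbox{O1} & \Pi(\lambda t^+) & \Pi(\lamhat t^+G_k)
 & \lambda t^+ & \lamhat t^+ & \lambda t^+\\
\rule{0pt}{2.8ex}\mbox{O2} & S_{n^+}/\lambda & S_{n^+}/(\lamhat G_k)
 & n^+/\lambda & n^+/\lamhat & n^+
\end{array}
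\]
Put $s=\mu/\sqrt m$ and $W=(\muhat-\mu)/s$.

By the strong law and Lemma~\ref{lem.mle}, almost surely
$\lambda/C\to\alpha/\beta$, $N/C\to\alpha t/\beta$ and $\betahat\to\beta$. Fix
rates and data for which these limits hold, so that only $\Pi$ and $G_k$ are
random. Then $\muhat/\mu\to1$, $m/N\to\rho$ and, by \eqref{eqn.score},
\[
\frac{m}{k}=\frac{m}{N}\,\frac{t}{\betahat+t}\to\sigma^2-1 .
\]
Apply Lemma~\ref{lem.key} to $Y$ with $G_\infty$ and to $\Ytil$ with $G_k$, taking
$x=\mu$ and $x=\muhat$ respectively for O1, and $n=n^+$ for O2. Since
$\muhat/\mu\to1$, it gives
\begin{equation}
\label{eqn.normal}
\frac{Y-\mu}{s}\Rightarrow\Nor(0,1)
\qquad\mbox{and}\qquad
\frac{\Ytil-\muhat}{s}\Rightarrow\Nor(0,\sigma^2).
\end{equation}
Hence, for every $p\in(0,1)$,
\begin{equation}
\label{eqn.quantiles}
y_p=\mu+s\{z_p+o(1)\}
\qquad\mbox{and}\qquad
\yhat_p=\mu+s\{W+\sigma z_p+o(1)\}.
\end{equation}
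From \eqref{eqn.quantiles}, and the uniformity of the first limit in
\eqref{eqn.normal},
\begin{align}
\Prob{Y\le\yhat_p\mid\uN,\ulam}&=\Phi(W+\sigma z_p)+o(1),
\label{eqn.prob}\\
\frac{\yhat_p}{y_p}-1&=\frac{W+(\sigma-1)z_p+o(1)}{\sqrt m+z_p+o(1)},
\label{eqn.rel}\\
\frac{\yhat_{1-p/2}-\yhat_{p/2}}{y_{1-p/2}-y_{p/2}}&\to\sigma.
\nonumber
\end{align}
The last line is the claim about widths.

Now let the data vary, so that each $o(1)$ tends to zero almost surely. The ratio
$\muhat/\mu$ is $N/(\lambda t)$ for O1 and its reciprocal for O2, so
\[
W=\sqrt m\left(\frac{\muhat}{\mu}-1\right)
=\pm\{\sqrt\rho+o(1)\}\,\frac{N-\lambda t}{\sqrt{\lambda t}},
\]
with sign $+$ for O1 and $-$ for O2. Given the rates,
$N\stackrel{D}{=}\Pi(\lambda t)$. Lemma~\ref{lem.key} with $G_\infty$ therefore
gives $W\Rightarrow\sqrt\rho\,Z$ for almost every sequence of rates, and hence
also unconditionally, by bounded convergence. Since $m/C$ has a positive limit,
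\eqref{eqn.prob} and \eqref{eqn.rel} give the other two claims. \qed

\section{Proof of Lemma \ref{lem.mle}}
\label{app.mle}
Write $\theta_0=(\alpha,\beta)$ and $f=f_{\theta_0}$, and let $e(j)$ be the
proportion of the $C$ centres with $N_c=j$. Since $f(j+1)/f(j)\to t/(\beta+t)<1$,
the sum $\sum_j\sqrt{f(j)}$ is finite. By the strong law, almost surely
$e(j)\to f(j)$ for every $j$ and
$\sum_je(j)/\sqrt{f(j)}=C^{-1}\sum_cf(N_c)^{-1/2}\to\sum_j\sqrt{f(j)}$.
Scheff\'e's lemma (for non-negative series, convergence of the terms and of the
finite sums implies convergence in $\ell^1$) then gives
\[
\delta_C:=\sum_j\frac{|e(j)-f(j)|}{\sqrt{f(j)}}\to0 .
\]

Let $A_C=\{\theta:\ell(\theta)\ge\ell(\theta_0)\}$. For $\theta\in A_C$ the
numbers $\sqrt{f_\theta(N_c)/f(N_c)}$ have geometric mean at least $1$, so their
arithmetic mean, $\sum_je\sqrt{f_\theta/f}$, is at least $1$. As $f_\theta\le1$,
\[
\frac12\sum_j\left(\sqrt{f_\theta}-\sqrt f\right)^2
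=1-\sum_jf\sqrt{f_\theta/f}
\le\sum_j(e-f)\sqrt{f_\theta/f}\le\delta_C .
\]
Thus $f_\theta(j)\to f(j)$ uniformly over $\theta\in A_C$. The identities
\[
\frac{2f_\theta(2)}{f_\theta(1)}-\frac{f_\theta(1)}{f_\theta(0)}=\frac{t}{\beta'+t}
\qquad\mbox{and}\qquad
\frac{f_\theta(1)}{f_\theta(0)}=\frac{\alpha't}{\beta'+t}
\]
recover $\theta=(\alpha',\beta')$ continuously from these probabilities, so $A_C$
shrinks to $\theta_0$. For large $C$ it lies in a closed disc within
$(0,\infty)^2$, and a maximiser of the continuous function $\ell$ over that disc
is a global maximiser. Every maximiser belongs to $A_C$, and so converges to
$\theta_0$. \qed

\section{Proof of Proposition \ref{prop.avg}}
\label{app.avg}
This appendix is not needed for Theorem~\ref{thm.main}. We keep the notation of
Appendix~\ref{app.main}. Given $\uN$ alone, $\lambda\sim\Gam(\bar k,\beta+t)$ with
$\bar k=C\alpha+N$. The future count or time is then distributed as $\Ytil$ with
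$k$ and $\lamhat$ replaced by $\bar k$ and $\bar\lambda=\bar k/(\beta+t)$. Call
this variable $\bar Y$ and its centre $\bar\mu$.

Almost surely $\bar k/k\to1$ and $\bar\lambda/\lamhat\to1$. So, for fixed rates
and data, $(\bar Y-\bar\mu)/s\Rightarrow\Nor(0,\sigma^2)$ exactly as in
\eqref{eqn.normal}. By \eqref{eqn.quantiles}, the required probability is
$\Phi(\bar W/\sigma+z_p)+o(1)$, where
\[
\bar W=\frac{\muhat-\bar\mu}{s}
=\pm\{1+o(1)\}\sqrt m\;\frac{\lamhat-\bar\lambda}{\lambda}
=\pm\{\sqrt\rho+o(1)\}\,\frac{\beta}{\beta+t}\,
\frac{N-C\alpha t/\beta}{\sqrt{C\alpha t/\beta}} .
\]
Unconditionally, the $N_c$ are independent and identically distributed, with mean
$\alpha t/\beta$ and variance $(\alpha t/\beta)(\beta+t)/\beta$. The CLT gives
$\bar W\Rightarrow\sqrt{\rho\beta/(\beta+t)}\,Z$, and the result follows. \qed

\end{document}
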